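# STEP SIZE OF THE THREE-STEP SADDLE POINT ALGORITHM UNDER NONLINEAR COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three-step projection algorithm used by Goncharov, Muchnik and Shvartser for SVM feature selection is analyzed for convex-concave functions that have a saddle point. The coupling between the variables need not be bilinear. Their convergence theorem requires a step $\alpha<1/(2M)$. Under the same smoothness assumptions, global convergence is proved for $\alpha\le 0.635/M$. If the smoothness and convexity in each variable extend to the whole space, as in the SVM problem, the bound becomes $2/(3M)$. For twice continuously differentiable functions the exact bound for local convergence is found: $\alpha<(\sqrt{13}-1)/(3M)\approx0.8685/M$. No strong convexity, regularity or uniqueness of the saddle point is needed. The exact local region for two different step sizes is also given.

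## 1 Introduction

This work takes up Theorem 3 of [1]. There a feature selection problem is reduced to a saddle point problem, and a three-step projection algorithm is shown to converge when $\alpha M<1/2$. The proof shows that the distance to a saddle point decreases at every iteration.

With sharper estimates that argument reaches $\alpha M<(\sqrt5-1)/2\approx0.618$ (Remark 2), and no novelty is claimed for this value. The classical bound for the extragradient method [3] guarantees no more under the assumptions of [1]. Goncharov [2] later widened the bound of [1]. Only the abstract of [2] was available to us, and it does not state the value.

Larger steps are known for bilinear coupling $\langle Bz,\lambda\rangle$. Let $\alpha,\beta$ be the steps in $z,\lambda$, and let $M_z,M_\lambda,M_c$ be the smoothness constants of section 2. For $M_\lambda=0$ the algorithm is the PDFP method, which converges if $\alpha M_z<2$ and $\alpha\beta\|B\|^2<1$ [4]. The product bound has been raised to the sharp value $4/3$ for unconstrained $z$ [5] and for the Chambolle–Pock method [6], [7]. Dai and Yan [8] give rates for such steps and show that the two enlarged bounds cannot hold together for some related methods.

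For nonlinear coupling, the method of Hamedani and Aybat [9] requires $(1-\alpha M_z)(1-2\beta M_\lambda)\ge\alpha\beta M_c^2$ with nonnegative factors. The local theory of [10] keeps the product bound 1 and uses an additional three-point condition.

We pass these limits for nonlinear coupling. The value $0.618$ is exceeded globally, and the exact local bound is determined. The sharp constants 2 and $4/3$ are reached globally when the remaining parameters are small enough. The exact *global* bound for a common step remains open: we place it between $0.635/M$ and $(\sqrt{13}-1)/(3M)$.

The paper is organized as follows. Section 2 recalls the problem and proves a technical lemma. Section 3 states the global results, and section 4 gives the exact local bound. Section 5 applies them to feature selection. The main proofs are in the Appendix.

## 2 Saddle Point Problem

Let $Z,\Lambda$ be closed convex sets in Euclidean spaces. Let $L$ be continuously differentiable on $Z\times\Lambda$, convex in $z$ and concave in $\lambda$. We write $L_z,L_\lambda$ for its partial gradients. Whenever the arguments lie in $Z\times\Lambda$, suppose that

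$$|L(z,\lambda+h)-L(z,\lambda)-\langle L_\lambda(z,\lambda),h\rangle|\le \tfrac12M_\lambda\|h\|^2,\tag{1}$$

$$|L(z+h,\lambda)-L(z,\lambda)-\langle L_z(z,\lambda),h\rangle|\le \tfrac12M_z\|h\|^2,\tag{2}$$

$$\|L_z(z,\lambda+h)-L_z(z,\lambda)\|\le M_c\|h\|.\tag{3}$$

For $M_z=M_\lambda=M_c=M$ these are (22)–(24) of [1].

Gradient components orthogonal to the affine hulls of $Z,\Lambda$ do not affect projections. We therefore take all derivatives along these hulls and regard both sets as having nonempty interior.

**Remark 1.** *We assume throughout that a saddle point exists. This is automatic for compact sets. Closedness, which is invoked in [1], is not enough, as $L(z,\lambda)=z$ on $R\times R$ shows.*

One result uses the following *extension condition*. For every $\lambda\in\Lambda$, the function $L(\cdot,\lambda)$ extends to a convex function satisfying (2) on the whole space. For every $z\in Z$, the function $L(z,\cdot)$ extends to a concave function satisfying (1) on the whole space.

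**Lemma 1.** *Let $\varphi$ be continuously differentiable on a convex set with nonempty interior, and let*
$$0\le\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\le\tfrac M2\|h\|^2 .$$
*Put $g=\nabla\varphi(x+h)-\nabla\varphi(x)$.*

1. *We have $\|g\|^2\le M\langle g,h\rangle$. In particular, $\|h-g\|\le\|h\|$ if $M\le2$.*
2. *If the set is the whole space, then $\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\ge\|g\|^2/(2M)$.*

*Also, (3) implies that $L_\lambda$ is $M_c$-Lipschitz in $z$.*

Proof. Mollifications of $\varphi$ in the interior have Hessians between $0$ and $MI$. For them $g=Hh$ with $0\preceq H\preceq MI$, which gives part 1. Passing to the limit and using continuity gives it for $\varphi$. Part 2 is [11, Theorem 2.1.5].

Integrating (3) along $[z,z']$ shows that $L(z',\cdot)-L(z,\cdot)$ is $M_c\|z'-z\|$-Lipschitz. This bounds its gradient. □

## 3 Saddle Point Algorithm

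Let $\pi_Z,\pi_\Lambda$ be the projections on $Z,\Lambda$. For $\alpha,\beta>0$ consider

$$\begin{aligned}\bar z_n&=\pi_Z(z_n-\alpha L_z(z_n,\lambda_n)),\\ \lambda_{n+1}&=\pi_\Lambda(\lambda_n+\beta L_\lambda(\bar z_n,\lambda_n)),\\ z_{n+1}&=\pi_Z(z_n-\alpha L_z(z_n,\lambda_{n+1})).\end{aligned}\tag{4}$$

The algorithm of [1] has $\beta=\alpha$. For $\zeta=(z,\lambda)$ put $\|\zeta\|_*^2=\|z\|^2/\alpha+\|\lambda\|^2/\beta$.

We say that (4) *converges stably* if, from every $\zeta_0\in Z\times\Lambda$, the iterates $\zeta_n$ converge to a saddle point and the following estimates hold with one constant $C$, for every saddle point $\zeta^*$, every $\zeta\in Z\times\Lambda$ and every $m\ge1$:

$$\sup_n\|\zeta_n-\zeta^*\|_*^2+\sum_{n\ge0}\|(\bar z_n,\lambda_{n+1})-\zeta_n\|_*^2\le C\|\zeta_0-\zeta^*\|_*^2,\tag{5}$$

$$L\Big(\frac1m\sum_{n<m}\bar z_n,\lambda\Big)-L\Big(z,\frac1m\sum_{n<m}\lambda_{n+1}\Big)\le\frac{\|\zeta_0-\zeta\|_*^2+C\|\zeta_0-\zeta^*\|_*^2}{2m}.\tag{6}$$

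The first theorem places no restriction on the form of the coupling.

**Theorem 1.** *Let $L$ be convex-concave, satisfy (1)–(3) and have a saddle point. Let*
$$\alpha M_z\le a,\qquad \beta M_\lambda\le b,\qquad \sqrt{\alpha\beta}\,M_c\le c .$$
*Then (4) converges stably in each of the following cases.*

1. *$a=b=c=0.635$.*
2. *$a=b=c=2/3$, and the extension condition holds.*
3. *$a<2$, $b<2$ and $c\le\varepsilon_1(a,b)$.*
4. *$c^2<4/3$ and $a,b\le\varepsilon_2(c)$.*

*The positive numbers $\varepsilon_1,\varepsilon_2$ depend only on the indicated arguments, and $C$ depends only on $a,b,c$.*

The second theorem gives a larger region when the mixed derivative varies little.

**Theorem 2.** *Let $a,b,c\ge0$ satisfy*
$$a<2,\qquad \frac b2+\frac{3c^2}{4}<1.\tag{7}$$
*There is $\varepsilon=\varepsilon(a,b,c)>0$ with the following property. Let $L$ be convex-concave, have a saddle point, and satisfy (1), (2) with $\alpha M_z\le a$, $\beta M_\lambda\le b$. Suppose that, for some matrix $B$ with $\sqrt{\alpha\beta}\|B\|\le c$, the function $L(z,\lambda)-\langle Bz,\lambda\rangle$ satisfies (3) with constant $\varepsilon/\sqrt{\alpha\beta}$. Then (4) converges stably, with $C$ depending only on $a,b,c$.*

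Both theorems are proved in the Appendix. The constants $C,\varepsilon,\varepsilon_1,\varepsilon_2$ do not depend on the dimension. They come from a compactness argument and are not explicit.

## 4 Exact Bound for Local Convergence

**Theorem 3.** *Let a convex-concave function $L$ be twice continuously differentiable near a saddle point $\zeta^*$. Suppose that (7) holds for*
$$a=\alpha\|L_{zz}(\zeta^*)\|,\qquad b=\beta\|L_{\lambda\lambda}(\zeta^*)\|,\qquad c=\sqrt{\alpha\beta}\,\|L_{\lambda z}(\zeta^*)\|.$$
*Then (4) converges to a saddle point from every feasible point close enough to $\zeta^*$, and (5) holds for this $\zeta^*$.*

*In particular, if (1)–(3) hold with a common constant $M$ and $\beta=\alpha$, this conclusion holds whenever*
$$\alpha<\frac{\sqrt{13}-1}{3M}.\tag{8}$$

Proof. Increase $a,b$ slightly, keeping (7), and take $\varepsilon$ from Theorem 2. Put $B=L_{\lambda z}(\zeta^*)$. Intersect $Z,\Lambda$ with closed balls around $z^*,\lambda^*$. For small balls the restricted problem satisfies the hypotheses of Theorem 2.

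By (5), if $\zeta_0$ is close to $\zeta^*$, all points $z_n,\bar z_n,\lambda_n$ of the restricted algorithm lie in the balls of half the radius. The ball constraints are then inactive, so these points also satisfy (4) for the original sets. Their limit is a fixed point of all three steps, hence a saddle point.

Under (1)–(3), each of the three second derivatives has norm at most $M$. For $t\ge0$, the inequality $t/2+3t^2/4<1$ means $t<(\sqrt{13}-1)/3$. This gives (8). □

The next example shows that these bounds are exact.

**Example 1.** *Let $Z=\Lambda=[-1,1]$ and $L=M_cz\lambda-\frac12M_\lambda\lambda^2$, where $\beta M_\lambda+\frac32\alpha\beta M_c^2=2$. Take a small $\lambda_0\ne0$ and $z_0=-\frac12\alpha M_c\lambda_0$. Then*
$$\bar z_0=-\tfrac32\alpha M_c\lambda_0,\qquad\lambda_1=-\lambda_0,\qquad z_1=-z_0.$$
*Thus there are cycles arbitrarily close to the saddle point $0$. Likewise, $L=z^2/\alpha$ has $\alpha M_z=2$ and gives $z_{n+1}=-z_n$.*

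The constants in (1)–(3) are upper bounds. Hence every class of functions that violates (7) or (8) contains one of these examples. The constants 2 and $4/3$ in Theorem 1 cannot be increased either.

## 5 Step Size in SVM Feature Selection

For a sample $\{x_i,y_i\}$ let $g_j$ be the vector with coordinates $y_ix_i^j$. The function of [1] is

$$L(z,\lambda)=\sum_i\lambda_i-\frac12\sum_jz_j\langle g_j,\lambda\rangle^2+A\sum_jz_j .$$

Here $Z$ is the unit cube and $\Lambda$ is the compact feasible set of the dual SVM problem. The function is linear in $z$ and a concave quadratic in $\lambda$. The extension condition therefore holds, and we may take

$$M_z=0,\qquad M_\lambda=\Big\|\sum_jg_jg_j^T\Big\|,\qquad M_c^2=\max_{\lambda\in\Lambda}\Big\|\sum_j\langle g_j,\lambda\rangle^2g_jg_j^T\Big\|.$$

Theorem 1 gives global convergence for $\beta M_\lambda\le2/3$ and $\alpha\beta M_c^2\le4/9$. It also allows any fixed value $\alpha\beta M_c^2<4/3$ once $\beta$ is small enough. Theorem 3 gives convergence near $(z^*,\lambda^*)$, for every data set, if

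$$\frac\beta2\Big\|\sum_jz_j^*g_jg_j^T\Big\|+\frac{3\alpha\beta}4\Big\|\sum_j\langle g_j,\lambda^*\rangle^2g_jg_j^T\Big\|<1 .$$

Deleted features do not enter the first term.

## References

[1] Yu. Goncharov, I. Muchnik, L. Shvartser, *Saddle Point Feature Selection in SVM Classification*, DIMACS Technical Report 2007-16, 2007.

[2] Yu. V. Goncharov, *Minimax feature selection problem for constructing a classifier using support vector machines*, Zh. Vychisl. Mat. Mat. Fiz. 50, 967–976, 2010.

[3] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody 12, 1976.

[4] P. Chen, J. Huang, X. Zhang, *A primal-dual fixed-point algorithm for minimization of the sum of three convex separable functions*, arXiv:1512.09235.

[5] Z. Li, M. Yan, *New convergence analysis of a primal-dual algorithm with large stepsizes*, Adv. Comput. Math. 47, 2021.

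[6] Y. Li, M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139.

[7] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[8] S. Dai, M. Yan, *Unified Ergodic Primal-Dual Gap Rates with Unhalved Primal Stepsizes*, arXiv:2606.21482.

[9] E. Y. Hamedani, N. S. Aybat, *A primal-dual algorithm with line search for general convex-concave saddle point problems*, SIAM J. Optim. 31, 2021.

[10] C. Clason, S. Mazurenko, T. Valkonen, *Acceleration and global convergence of a first-order primal-dual method for nonconvex problems*, arXiv:1802.03347.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] A. Megretski, A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control 42, 1997.

## 6 Appendix/Proof of Theorems 1 and 2

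The proof controls long sums instead of single iterations. Several of its ideas come from earlier work. Lemma 2 refines the estimate in [1]. The continuation in Lemma 3 is modeled on [12], and the averaging is of Krylov–Bogolyubov type. Monotonicity between consecutive iterates is used to enlarge steps in [6], and gap rates are derived from summable residuals in [8].

### 6.1 One iteration

Put $x=z/\sqrt\alpha$, $y=\lambda/\sqrt\beta$ and $f(x,y)=L(z,\lambda)$. Both steps become 1, and $\|\cdot\|_*$ becomes the Euclidean norm. The constants $M_z,M_\lambda,M_c$ become $a,b,c$. In Theorem 2 the last one is $c+\varepsilon$, with $\varepsilon\le1$, and we write $B$ for the rescaled matrix.

We may assume $0<a,b<2$. The letter $C$ denotes constants that are uniform over the class of problems considered.

We omit the index $n$, and each subscript $+$ increases it by one. Define

$$d=\bar x-x,\quad v=x_+-x,\quad e=d-v,\quad w=y_+-y,\quad s=\|d\|^2+\|w\|^2,$$

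$$p=f_x(x,y_+)-f_x(x,y),\qquad r=f_x(x_+,y_+)-f_x(x,y_+),$$

$$\rho=f_y(\bar x,y)-f_y(\bar x,y_+),\qquad q=f_y(\bar x_+,y_+)-f_y(\bar x,y_+).$$

The vectors

$$\bar N=-d-f_x(x,y),\qquad N=-v-f_x(x,y_+),\qquad Q=f_y(\bar x,y)-w$$

are outward normals to the feasible sets at $\bar x$, $x_+$, $y_+$ respectively. With $\delta=\bar N_+-N$ we have

$$N-\bar N=e-p,\qquad v-r=d_++\delta,\qquad \kappa:=\langle p-e,e\rangle\ge0.\tag{9}$$

The last inequality is monotonicity of the normal cone.

Projections are nonexpansive, so $\|e\|\le\|p\|$, $\|d_+\|\le\|v-r\|$ and $\|w_+\|\le\|w-\rho+q\|$. Hence $v,e,p,r,\rho,q,\delta$ have norms at most $C\sqrt s$, and $s_+\le Cs$.

Fix a saddle point $(x^*,y^*)$ and put $\Delta=\|x-x^*\|^2+\|y-y^*\|^2$. The three steps are Lipschitz maps that fix this point, so $s\le C\Delta$.

Finally, define

$$D(x')=f(x',y_+)-f(x,y_+)-\langle f_x(x,y_+),x'-x\rangle,$$
$$E=f(\bar x,y)+\langle f_y(\bar x,y),w\rangle-f(\bar x,y_+),$$
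$$J=s+\|e\|^2-2\langle p,e\rangle-2D(\bar x)-2E .$$

Then $0\le2D(\bar x)\le a\|d\|^2$, $0\le 2E\le b\|w\|^2$ and $|J|\le Cs$.

**Lemma 2.** *For all feasible $x',y'$,*
$$2\big(f(\bar x,y')-f(x',y_+)\big)\le\|x-x'\|^2-\|x_+-x'\|^2+\|y-y'\|^2-\|y_+-y'\|^2-J.\tag{10}$$
*In particular, $\Delta_+\le\Delta-J$.*

Proof. Convexity and the normals $N,\bar N$ give

$$f(\bar x,y_+)-f(x',y_+)\le\langle f_x(x,y_+),\bar x-x'\rangle+D(\bar x)\le\langle v,x'-x_+\rangle+\langle p-d,e\rangle+D(\bar x).$$

Concavity and the normal $Q$ give

$$f(\bar x,y')-f(\bar x,y_+)\le\langle w,y'-y_+\rangle+E.$$

Add these inequalities. Use $2\langle v,x'-x_+\rangle=\|x-x'\|^2-\|x_+-x'\|^2-\|v\|^2$, its analogue for $w$, and $\|v\|^2+2\langle d,e\rangle=\|d\|^2+\|e\|^2$. This proves (10). At a saddle point its left side is nonnegative. □

**Remark 2.** *We have $J\ge(1-a)\|d\|^2+(1-b-c^2)\|w\|^2$. For $a=b=c$ both coefficients are positive exactly when $a<(\sqrt5-1)/2$.*

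### 6.2 Reduction to an estimate with a terminal error

Each class of problems in Theorems 1 and 2 is closed under $f\mapsto tf$ for $0<t\le1$.

**Lemma 3.** *Suppose there is $K$ such that every trajectory of every problem in such a class satisfies*
$$\Delta_m+\sum_{n<m}s_n\le K(\Delta_0+s_m)\tag{11}$$
*for all $m$ and all saddle points. Then the algorithm converges stably on the class.*

Proof. Fix $f$. Call $t$ *good* if $\liminf s_n=0$ on every trajectory of $tf$. For good $t$, applying (11) first along a subsequence and then for all $m$ gives

$$\sum_ns_n\le K\Delta_0,\qquad \Delta_m\le K(1+K)\Delta_0.\tag{12}$$

By Lemma 2 and Remark 2, a sufficiently small $t_0>0$ is good.

If $x_t=\pi(x-tg)$, then $x_t=\pi\big(x-t'g+(1-t'/t)(x_t-x)\big)$ for every $t'>0$. Therefore

$$\|\pi(x-t'g)-x_t\|\le|1-t'/t|\,\|x_t-x\|.$$

Fix an integer $\ell\ge4K^2$, and let $t,t'\in[t_0,1]$. Consider trajectories of $tf$ and $t'f$ from the same point. By the last inequality and the Lipschitz continuity of the steps, their first $\ell+1$ iterations differ by at most $C_\ell|t-t'|\sqrt{\Delta_0}$.

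Thus there is $\tau>0$, independent of $t$ and of the initial point, with the following property. If $t$ is good and $|t'-t|\le\tau$, every trajectory of $t'f$ has $\sum_{n=1}^{\ell}s_n\le2K\Delta_0$. In particular, $s_n\le\Delta_0/(2K)$ for some $1\le n\le\ell$.

Restarting from that index repeatedly gives $0=n_0<n_1<\dots$ with $s_{n_{i+1}}\le\Delta_{n_i}/(2K)$. By (11),

$$\Delta_{n_{i+1}}+\sum_{n<n_{i+1}}s_n\le K\Delta_0+\tfrac12\Delta_{n_i}.$$

Hence $\Delta_{n_i}$ is bounded and $\sum s_n<\infty$, so $t'$ is good. After finitely many such extensions we find that $t=1$ is good.

Now (12) gives (5). Since $s_n\to0$, any cluster point is a saddle point. Apply (12) with this saddle point, starting from iterates that approach it. This shows that the whole sequence converges. Summing (10), with $|J|\le Cs$ and Jensen's inequality, gives (6). □

### 6.3 Averaging

Suppose that (11) fails for every $K$. For each $j=2,3,\dots$ choose a problem, a trajectory and a length $m=m_j$ that violate (11) with $K=j$. In Theorem 2 we suppose that it fails for every $\varepsilon$, and choose $\varepsilon\le1/j$. In case 4 of Theorem 1 we similarly choose $a,b\le1/j$. By Lemma 3, it is enough to reach a contradiction.

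Put $\Sigma_j=\sum_{n<m}s_n$. Lemma 2 gives $\Delta_m\le\Delta_0+C\Sigma_j$. Thus $(C+1)\Sigma_j>(j-1)(\Delta_0+s_m)$, and

$$\Delta_0+s_0+s_m=o(\Sigma_j),\qquad\Delta_m=O(\Sigma_j).\tag{13}$$

Call a family of vectors $\omega_n^j$ *admissible* if $\|\omega_n^j\|^2=O(s_n^j)$ uniformly in $n,j$. Call a family of scalars admissible if it is uniformly $O(s_n^j)$. Fix a free ultrafilter on the indices $j$. Taking limits along it, define

$$\mathbb E\,\theta=\lim_j\frac1{\Sigma_j}\sum_{n<m_j}\theta_n^j,\qquad[\omega,\omega']=\mathbb E\langle\omega,\omega'\rangle,\qquad|\omega|^2=[\omega,\omega].$$

After removing null families and completing, we obtain one Hilbert space for each of the two variables. The shift $U\omega=\omega_+$ preserves admissibility because $s_+\le Cs$. By (13), the mean $\mathbb E$ is shift invariant, so $U$ is an isometry. Lemma 2 and (13) give

$$|d|^2+|w|^2=1,\qquad \mathbb EJ\le0.\tag{14}$$

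One more inequality is common to all cases. By (9),

$$v-r=v_++e_++\delta,\qquad e_++\delta=p_++N_+-N.$$

With $T=\langle N_+-N,v_+\rangle$ it follows that

$$\|v-r\|^2=\|v_+\|^2+\|e_++\delta\|^2+2\langle p_+,v_+\rangle+2T.$$

Here $T\ge0$. Also

$$T+\langle\delta,e_+\rangle=\langle N_+,v_+\rangle+\langle\bar N_+,e_+\rangle-\langle N,d_+\rangle\ge0.$$

Take a convex combination of these two lower bounds for $T$ and average. For every $\theta\in[0,1]$ we get

$$-2[p,v]\ge2[r,v]-|r|^2+|e|^2+|\delta|^2+2\theta[Ue,\delta].\tag{15}$$

### 6.4 Cases 1 and 2 of Theorem 1

From (14) and the definition of $J$,

$$(1-a)|d|^2+|p-e|^2+\big(b|w|^2-2\mathbb EE\big)\le(b+c^2-1)|w|^2.\tag{16}$$

Each term on the left is nonnegative, and $|d|^2+|w|^2=1$, so $w\ne0$. In this subsection we rescale $\mathbb E$ to make $|w|=1$. Then $|e|\le c$.

We estimate from both sides the mixed difference

$$W=f(x,y_+)-f(x_+,y_+)-f(x,y)+f(x_+,y).$$

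*Lower estimate.* Convexity of $f(\cdot,y)$ gives

$$W\ge-\langle p,v\rangle-D(x_+).\tag{17}$$

Using the normal $\bar N$ and (17), we get

$$f(\bar x,y_+)-f(x_+,y_+)\le\langle p-d,e\rangle+D(\bar x)-D(x_+)\le W+\langle p-e,d\rangle+\tfrac a2\|d\|^2.$$

Convexity with the normal $N$, and the definition of $E$ with the normal $Q$, give

$$f(x_+,y_+)-f(\bar x_+,y_+)\le\langle v-r,d_+\rangle,\qquad f(\bar x,y_+)-f(\bar x,y)\ge(1-\tfrac b2)\|w\|^2.$$

Put $F=f(\bar x,y_+)-f(x^*,y^*)$. The last three inequalities imply

$$F_+-F\ge(1-\tfrac b2)\|w_+\|^2-W-\langle p-e,d\rangle-\tfrac a2\|d\|^2-\langle v-r,d_+\rangle.$$

Apply (10) at $(x^*,y_+)$ and at $(\bar x,y^*)$, and use the saddle inequalities. This gives $|F|\le C(s+\sqrt{s\Delta})$. By (13), $F_m-F_0=o(\Sigma_j)$. Averaging therefore yields

$$1-\tfrac b2\le\mathbb EW+|p-e||d|+\tfrac a2|d|^2+|v-r||d|.\tag{18}$$

*Upper estimate.* Define

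$$S=f_y(\bar x,y)-f_y(x_+,y_+),\qquad H=w-S,\qquad\tilde\rho=f_y(x_+,y)-f_y(x_+,y_+),$$
$$\tilde E=f(x_+,y_+)-f(x_+,y)-\langle f_y(x_+,y_+),w\rangle.$$

Lemma 1 gives

$$|S-\tilde\rho|\le c|e|,\qquad|S-\rho|\le c|e|.\tag{19}$$

By concavity, $W\le\langle f_y(x,y)-f_y(x_+,y_+),w\rangle-\tilde E$. We have $f_y(x_+,y_+)=H+Q$ and $\langle Q_+-Q,w_+\rangle\ge0$. Hence $W_+\le\langle H-H_+,w_+\rangle-\tilde E_+$, and

$$2\mathbb EW\le2|H|-2[H,w]-2\mathbb E\tilde E.\tag{20}$$

**Case 1.** At the midpoint of $[y,y_+]$, bound $-f(x_+,\cdot)$ above by its quadratic expansion at $y$ and below by its tangent at $y_+$. Together with Lemma 1 this gives

$$2\tilde E\ge\langle\tilde\rho,w\rangle-\tfrac b4\|w\|^2\ge\tfrac1b\|\tilde\rho\|^2-\tfrac b4\|w\|^2.$$

By (19),

$$2|H|-2[H,w]\le|S|^2\le\frac{|\tilde\rho|^2}b+\frac{c^2|e|^2}{1-b}.$$

For $a=b=c=0.635$, inequality (20) now gives

$$\mathbb EW\le\frac{c^4}{2(1-b)}+\frac b8<0.303.$$

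By (16), $0.365|d|^2+|p-e|^2\le0.038225$. Thus $|d|^2<0.10473$, $|d|<0.324$ and $|p-e||d|<0.032$. Also $|v-r|\le|v|\le|d|+0.635$. So (18) implies

$$0.6825\le0.303+0.032+1.3175\cdot0.10473+0.635\cdot0.324<0.679,$$

a contradiction.

**Case 2.** Let $a=b=c=2/3$ and $\sigma=bw-\rho$. Apply part 2 of Lemma 1 to the extensions of $f(\cdot,y_+)$, $-f(x_+,\cdot)$ and $f(\bar x,\cdot)+\frac b2\|\cdot\|^2$. We obtain

$$2D(x_+)\le2\langle r,v\rangle-\tfrac32\|r\|^2,\qquad2\tilde E\ge\tfrac32\|\tilde\rho\|^2,\qquad b\|w\|^2-2E\ge\tfrac32\|\sigma\|^2.$$

The first inequality, (17) and (15) with $\theta=0$ give $2\mathbb EW\ge|e|^2+|\delta|^2$.

In (20) use $2|H|\le\frac32|H|^2+\frac23$ and $|\tilde\rho|^2\ge\frac12|S|^2-c^2|e|^2$. Then

$$2\mathbb EW\le\tfrac14|S|^2+\tfrac12|H|^2-\tfrac13+\tfrac23|e|^2=\tfrac34\big|\tfrac23w-S\big|^2-\tfrac16+\tfrac23|e|^2.$$

By (19), $|\frac23w-S|\le|\sigma|+\frac23|e|$. Since $|e|\le\frac23$, we get

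$$|\delta|^2\le2\mathbb EW-|e|^2\le\tfrac23|\sigma|+\tfrac34|\sigma|^2-\tfrac16.\tag{21}$$

On the other hand, (16) gives

$$\tfrac13|d|^2+|p-e|^2+\tfrac32|\sigma|^2\le\tfrac19.\tag{22}$$

By (22), $|\sigma|^2\le2/27$, so the right side of (21) is less than $0.071$. Hence $|\delta|<0.267$ and $\mathbb EW<0.258$.

The right side of (21) is nonnegative, so $|\sigma|>0.2$. Then (22) gives $|d|^2<0.154$, $|d|<0.393$ and $|p-e||d|<0.045$. By (9), $|v-r|\le|d|+|\delta|$. So (18) implies

$$\tfrac23\le0.258+0.045+\tfrac43\cdot0.154+0.267\cdot0.393<0.62,$$

a contradiction.

### 6.5 A quadratic inequality

It remains to prove Theorem 2 and case 4 of Theorem 1, since case 3 is Theorem 2 with $B=0$. In case 4 the actual curvature constants tend to zero. We fix upper bounds $a=1$ and $b>0$ for which (7) holds. In both situations put

$$\gamma=1-\tfrac b2,\qquad\eta=\gamma-\tfrac34c^2>0 .$$

Let $u=\bar x_+-\bar x=Uv+(U-I)e$. We claim that

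$$[q,Uw]=[u,Up].\tag{23}$$

In Theorem 2, the errors of order $\varepsilon$ vanish in the limit. Thus $p=B^Tw$ and, by Lemma 1, $q=Bu$. Here $B$ acts on each family through the matrix of its own problem, commutes with $U$, and has norm at most $c$. This gives (23).

In case 4, both $\langle q,w_+\rangle$ and $\langle u,p_+\rangle$ differ by $O(s/j)$ from

$$f(\bar x_+,y_{++})-f(\bar x_+,y_+)-f(\bar x,y_{++})+f(\bar x,y_+).$$

This follows from (1) and (2), and again gives (23).

We have $Q_+-Q=q-\rho-(w_+-w)$ and $\langle Q_+-Q,w_+\rangle\ge0$. Average, and use $|\rho|^2\le b[\rho,w]$:

$$\gamma|(U-I)w|^2+\tfrac2b\big|\rho+\tfrac b2(U-I)w\big|^2\le2[q,Uw].$$

Define two quadratic forms in $(w,p,e,\delta)$:

$$P=[p-e,e],\qquad V=2[(U-I)e,Up]-\gamma|(U-I)w|^2-|e|^2-|\delta|^2-\tfrac23[Ue,\delta].$$

Combine the preceding inequality with (23), with (15) for $\theta=1/3$, and with $|r|^2\le a[r,v]$. Together with (9), this gives

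$$P\ge0,\qquad V\ge\big(\tfrac2a-1\big)|r|^2+\tfrac2b\big|\rho+\tfrac b2(U-I)w\big|^2\ge0.\tag{24}$$

**Lemma 4.** *Let arbitrary elements $w,p,e,\delta,G$ of the Hilbert spaces satisfy*
$$(U-I)G=e+\delta,\qquad[e,(3I-U)p]\le c\,|e|\,|(3I-U)w|.\tag{25}$$
*Then*
$$4\big(|e|^2-\gamma|w|^2-|G|^2\big)+12P+3V\le-4\eta|w|^2.\tag{26}$$

Proof. Since $U$ is an isometry and $|G+e|=|UG-\delta|$, expansion gives

$$4|w|^2+3|(U-I)w|^2=|(3I-U)w|^2,$$
$$|e|^2-4|G|^2-3|\delta|^2-2[Ue,\delta]=-|2UG+Ue+\delta|^2.$$

The left side of (26) therefore equals

$$-\gamma|(3I-U)w|^2+6[e,(3I-U)p]-12|e|^2-|2UG+Ue+\delta|^2.$$

By (25), the two middle terms sum to at most $\frac34c^2|(3I-U)w|^2$. Finally, $|(3I-U)w|\ge2|w|$. □

### 6.6 Case 4 of Theorem 1

In the limit, $r=0$ and $\mathbb ED(\bar x)=\mathbb EE=0$. By (9), $G=-d$ satisfies the first condition in (25).

The function $\phi=f(\bar x,\cdot)-f(x_+,\cdot)$ is $c\|e\|$-Lipschitz. Using first (2) and then (1), we have, up to errors $O(s/j)$,

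$$\langle e,3p-p_+\rangle=4\phi(y_+)-3\phi(y)-\phi(y_{++})=4\phi(y_+)-4\phi\Big(\frac{3y+y_{++}}4\Big)\le c\|e\|\|3w-w_+\|.$$

This gives the second condition in (25).

By (14), $|w|^2+|d|^2\le|e|^2+2P$. Lemma 4 then yields $4P+3V\le-4\eta|w|^2$. By (24), $w=0$, and so $p=e=0$. This gives $|w|^2+|d|^2=0$, contradicting (14).

### 6.7 Theorem 2

Replacing the coupling by $B$ in a comparison with the saddle point would produce an error of order $\varepsilon\Delta$, which the steps do not control. We compare the trajectory with its own shifts instead.

Fix $k\ge1$ and put $l=n+k$. A hat denotes the value at $l$ minus the value at $n$. For fixed $k$ all differences below are admissible, so the errors of order $\varepsilon$ vanish in the Hilbert spaces. Put

$$\chi=\bar x_l-\bar x_n,\qquad\xi=f_x(x_l,y_n)-f_x(x_n,y_n),\qquad G=\hat x-\xi-\chi.$$

Then $G=\widehat{\bar N}+B^T\hat y$. By (9) and $p=B^Tw$,

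$$(U-I)G=\hat e+\hat\delta,\qquad G+\hat e=\hat N+B^TU\hat y.\tag{27}$$

Lemma 1 gives $|\chi+G|\le|\hat x|=|U\hat x|=|\chi-\hat e|$. Thus

$$|G|^2-|\hat e|^2\le-2[\chi,\hat N]-2[B\chi,U\hat y].\tag{28}$$

Next put $\psi=f_y(\bar x_n,y_n)-f_y(\bar x_n,y_l)$. We have

$$\hat Q=B\chi-\psi-\hat w,\qquad[\hat Q,U\hat y]\ge0,\qquad|\psi|^2\le b[\psi,\hat y].$$

Since $U\hat y=\hat y+\hat w$, it follows that

$$2[B\chi,U\hat y]\ge|\hat w|^2+\tfrac2b|\psi|^2+2[\psi,\hat w]\ge\gamma|\hat w|^2.\tag{29}$$

For the normals, (9) gives the pointwise identity

$$\langle\hat N,\chi\rangle+\kappa_n+\kappa_l=\langle N_l,x_{l+1}-\bar x_n\rangle+\langle\bar N_n,e_n\rangle+\langle N_n,x_{n+1}-\bar x_l\rangle+\langle\bar N_l,e_l\rangle.$$

All four terms on the right are nonnegative. The first two sum to at least $\langle\bar N_n-N_l,e_n\rangle$, because $\langle N_l,x_{l+1}-x_{n+1}\rangle\ge0$. In the Hilbert space, the family $\bar N_n-N_l$ equals $\sum_{i=0}^kU^ip-G-U^ke$. Since $\mathbb E\kappa=P$, inequalities (28) and (29) give

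$$\gamma|\hat w|^2+|G|^2+2\max\Big\{0,\Big[\sum_{i=0}^kU^ip-G-U^ke,\ e\Big]\Big\}\le|\hat e|^2+4P.\tag{30}$$

We use von Neumann's mean ergodic theorem: for an isometry $U$ of a Hilbert space, the averages of $U^i$ converge strongly to the orthogonal projection $\Pi$ on $\ker(I-U)$. This projection commutes with $U$ and $B^T$.

The right side of (30) is bounded in $k$, so $|G|$ is bounded in $k$. Divide (30) by $k$ and let $k\to\infty$. We obtain

$$[\Pi p,e]\le0.\tag{31}$$

Write $\omega^\circ=(I-\Pi)\omega$, and let $P^\circ,V^\circ$ be the forms evaluated on these components. By orthogonality and (31),

$$P^\circ=P-[\Pi p,e]+|\Pi e|^2\ge P,$$
$$V^\circ=V+|\Pi e|^2+|\Pi\delta|^2+\tfrac23[\Pi e,\Pi\delta]\ge V.$$

By (27) and $\hat p=B^T\hat w$, Lemma 4 applies to $\hat w,\hat p,\hat e,\hat\delta,G$. Denote the corresponding forms by $\hat P,\hat V$. Using (30), we get

$$-16P+12\hat P+3\hat V\le-4\eta|\hat w|^2.$$

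Now take Cesàro averages over $k$. By the ergodic theorem, the averages of $[(U^k-I)\omega,(U^k-I)\omega']$ tend to $2[\omega^\circ,\omega'^\circ]$. Therefore

$$8P+6V\le-16P+24P^\circ+6V^\circ\le-8\eta|w^\circ|^2.$$

By (24), $P=V=0$ and $w^\circ=0$. Then $Uw=w$, and (24) also gives $r=\rho=0$. Moreover $p=\Pi p$, so $P=0$ and (31) give $|e|^2=[p,e]\le0$. Thus $e=0$.

Finally, convexity and concavity give

$$0\le D(\bar x)\le(\|r\|+a\|e\|)\|d\|,\qquad0\le E\le\langle\rho,w\rangle.$$

Both quantities therefore have mean zero. Hence $\mathbb EJ=|d|^2+|w|^2=1$, contradicting (14). Theorems 1 and 2 are proved. □
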